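# Competitive Guarantees for Real-Time Decentralized Electric Vehicle Charging with Unfinished Negotiations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The real-time charging protocol of Gan, Topcu and Low runs a few gradient projection iterations in each time slot and then charges according to the unfinished plan. We ask whether its errors can accumulate as electric vehicles (EVs) keep arriving. We assume that the base load is known and nonnegative, and that each EV negotiates from the time it plugs in and has a constant rate limit until its deadline. We first prove an invariant of the negotiation: the EV load planned for a slot never exceeds the total load planned for any earlier slot that has not yet passed. For synchronous updates and a smooth, strongly convex pricing function, such as the quadratic one, we deduce that the $\ell_\alpha$ norm of the total load is within a constant factor of the hindsight optimum, for each $1<\alpha<\infty$. The constant is large, but it does not depend on the fleet, the horizon, the base load or the number of iterations, which may be one per slot. We also show that the worst-case peak ratio over $T$ slots lies between $H_T$ and $3H_T$, where $H_T$ is the harmonic number.

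**Index Terms**—Competitive analysis, distributed optimal control, electric vehicle charging, real-time iterations, valley-filling.

## NOTATION

Profiles are sequences indexed by the integers and vanish outside $\mathcal T=\{1,\dots,T\}$. Intervals of slots contain integers only. We write $z^+=\max\{z,0\}$, $H_T=\sum_{i\le T}1/i$, and $\mathbf 1_W$ for the indicator of $W$. For $f\ge0$, let $Mf(s)$ be the largest average of $f$ over an interval containing $s$, and $M^+f(s)$ the largest average over an interval starting at $s$.

| Symbol | Meaning |
|---|---|
| $D$, $D_{\max}$ | Base load profile and its maximum |
| $W_n=[t_n,d_n]$ | Slots from plug-in to deadline of EV $n$ |
| $R_n$, $\bar r_n$ | Charging rate sum and rate limit of EV $n$ |
| $\delta_n$ | Average rate $R_n/\lvert W_n\rvert$ |
| $u^k$ | Planned total load before iteration $k$ |
| $x$ | Total load realized by the protocol |
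| $y$ | Total load of a feasible profile chosen in hindsight |
| $A$ | Total load when all EVs charge at their average rates |

## I. INTRODUCTION

Gan, Topcu and Low [1] schedule EV charging by a negotiation. The utility broadcasts a price for each slot, and every EV answers with a projected gradient step. If the fleet is known in advance, the negotiation converges to the flattest feasible load. For EVs that arrive over time, [1] proposes Algorithm RTODC. It runs $K$ iterations per slot, executes the first slot of the plan, and resumes from the rest. Reference [1] supports it by simulations and leaves its performance guarantees open.

Worst-case analyses of such schemes have concentrated on the cost of not knowing future arrivals. RTODC has a second source of error, since it acts on a negotiation that has not ended. Its step size is inversely proportional to the number of active EVs, so $K$ iterations need not bring the plan anywhere near optimality. That each iteration flattens the plan is no safeguard. Section V exhibits revisions that increase no convex cost and yet carry a growing pile of load into the last slot. We ask whether unfinished negotiations can do the same.

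Related guarantees are of three kinds.

*No negotiation.* Charging at the average rate is $2^{\alpha-1}\alpha^\alpha$-competitive for the cost $\sum_t x(t)^\alpha$ [2], and this is nearly tight for large $\alpha$ [3].

*Exact replanning.* Solving the remaining problem exactly after each arrival is $\alpha^\alpha$-competitive [4]. Reference [5] extends this bound and the previous one to EVs with rate limits. Reference [6] speeds up the exact plan and obtains the ratio 2.39 for quadratic cost. Reference [7] analyzes exact water-filling by majorization when allocations cannot be revised.

*Incomplete optimization.* References [8], [9] bound the effect of finitely many iterations in linear model predictive control. They use a contraction factor of the solver, which is not available uniformly over fleets here. Reference [10] proves regret bounds for charging profiles that are updated from day to day.

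To our knowledge, no competitive ratio was known for RTODC with finite $K$. This paper makes three contributions, all in the model of Section II. First, we find an ordering invariant that holds after every iteration (Theorem 1). Second, we derive explicit bounds that survive skipped updates and unequal step sizes (Theorem 2). They determine the worst-case peak ratio within a factor of 3. Third, for synchronous updates and a smooth, strongly convex pricing function, we prove a constant competitive ratio for every nonnegative base load (Theorem 3). This is the main result.

Our constants are larger than those in [2], [4]–[6]. What is new is that a constant guarantee holds throughout the range between no negotiation and exact replanning, whatever stopping rule is used.

Section II states the model and Section III proves the invariant. Section IV gives the guarantees, and Section V gives instances that show their limits. The Appendix proves Theorem 3.

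## II. PROBLEM FORMULATION

The utility knows the base load $D\ge0$. EV $n$ becomes known when it plugs in at slot $t_n$. It needs a charging rate sum $R_n$ with $0<R_n\le\bar r_n|W_n|$, where $W_n=[t_n,d_n]\subseteq\mathcal T$. A profile $r_n$ is *feasible* if it vanishes outside $W_n$, takes values in $[0,\bar r_n]$, and sums to $R_n$.

Throughout, $y=D+\sum_n r_n$ for arbitrary feasible profiles $r_n$. In particular, $y$ may be the hindsight optimum.

EV $n$ is *active* in slot $t\in W_n$ if it still needs energy at the start of that slot. Prices come from a convex pricing function $U$ whose derivative is $\beta$-Lipschitz. Rescaling $U$ and the step sizes, we take $\beta=1$.

Slot $t$ contains $K_t\ge1$ iterations. Put $k_0=0$ and $k_t=K_1+\dots+K_t$, and number the iterations of slot $t$ by $k_{t-1}\le k<k_t$. Iteration $k$ leads from *state* $k$ to state $k+1$. State $k$ *belongs to* slot $t$ if $k_{t-1}\le k\le k_t$. The profile $r_n^k$ records executed rates for past slots and planned rates for the others.

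**Algorithm 1** (Real-time decentralized charging [1])

Start with $r^0_n=0$ for all $n$. In slot $t=1,\dots,T$, repeat steps (i)–(ii) for $k_{t-1}\le k<k_t$, and then perform step (iii).

i) The utility computes $u^k=D+\sum_n r_n^k$ and broadcasts $U'(u^k(s))$ for $s\ge t$.

ii) Each active EV $n$ obtains $r_n^{k+1}$ on $[t,d_n]$ by minimizing
$$\sum_{s=t}^{d_n}\Big(\eta_n^k\,U'(u^k(s))\,r(s)+\tfrac12\big(r(s)-r_n^k(s)\big)^2\Big)$$
over $0\le r\le\bar r_n$ with $\sum_{s=t}^{d_n}r(s)=R_n-\sum_{s<t}r_n^k(s)$. All other entries are unchanged.

iii) The EVs charge as planned in slot $t$, so that $x(t)=u^{k_t}(t)$.

*Definition 1:* A *run* is an execution of Algorithm 1 with step sizes $\eta_n^k\ge0$, zero for inactive EVs, such that $\sum_n\eta_n^k\le1$ for every $k$. It is *synchronous* if, in each iteration, all active EVs use the same step size $\eta^k>0$.

*Remark 1:* RTODC is the synchronous run with $K_t=K$ and $\eta^k=\gamma/N_t$, where $0<\gamma<1$ and $N_t$ is the number of active EVs. In a general run, $\eta_n^k=0$ models a skipped update. Outdated prices are not covered.

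We use the Hardy–Littlewood maximal theorem for sequences [11], which states that $\|M^+f\|_q\le\frac q{q-1}\|f\|_q$ for $1<q<\infty$. Splitting an interval into its parts before $s$ and from $s$ on gives
$$\|Mf\|_q\le 2^{1/q}\tfrac q{q-1}\|f\|_q. \tag{1}$$

Let $A:=D+\sum_n\delta_n\mathbf 1_{W_n}$. The following is the known average-rate bound [2], [5], with a proof for completeness.

*Lemma 1:* $\|A\|_\alpha\le2^{1-1/\alpha}\alpha\,\|y\|_\alpha$ for $1<\alpha<\infty$.

*Proof:* Let $f\ge0$. Its average over $W_n$ is at most $Mf(s)$ for every $s\in W_n$, and $f\le Mf$. Hence $\langle A,f\rangle\le\langle y,Mf\rangle$. Apply (1) with $q=\alpha/(\alpha-1)$. ∎

## III. PLANNED LOAD PROFILES

The first iteration of EV $n$ is $k_{t_n-1}$. To separate arrivals from revisions, define
$$\hat r_n^k:=\begin{cases}\delta_n\mathbf 1_{W_n},&k\le k_{t_n-1},\\ r_n^k,&k>k_{t_n-1},\end{cases}\qquad \Delta_n^k:=\hat r_n^{k+1}-\hat r_n^k.$$
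Each $\hat r_n^k$ is feasible, so $\Delta_n^k$ sums to zero. Let $a^k$ be the sum of $\delta_n\mathbf 1_{W_n}$ over the EVs whose first iteration is $k$. Then $A=D+\sum_ka^k$ and
$$u^{k+1}=\tilde u^k+a^k,\qquad \tilde u^k:=u^k+\sum_n\Delta_n^k.$$
Let $\operatorname{clip}_n$ be the projection of a real number onto $[0,\bar r_n]$.

*Lemma 2:* Consider iteration $k$ of slot $t$. For each active EV $n$ there is a level $\lambda_n^k$ between the minimum and the maximum of $u^k$ on $[t,d_n]$ such that
$$\hat r_n^{k+1}(s)=\operatorname{clip}_n\!\Big(\hat r_n^k(s)+\eta_n^k\big(U'(\lambda_n^k)-U'(u^k(s))\big)\Big),\quad s\in[t,d_n]. \tag{2}$$
Put $\lambda_n^k=0$ for inactive EVs. Then, for all $n$ and $s$, we can write
$$\Delta_n^k(s)=c_n^k(s)\big(\lambda_n^k-u^k(s)\big),\qquad 0\le c_n^k(s)\le\eta_n^k. \tag{3}$$
Moreover, for $z\ge0$, the quantity $F^k(z):=\sum_s\big[(u^k(s)-z)^+-(\tilde u^k(s)-z)^+\big]$ satisfies
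$$F^k(z)\ge\sum_{n,s}c_n^k(s)\,|u^k(s)-z|\;\mathbf 1\{z\text{ is strictly between }u^k(s)\text{ and }\lambda_n^k\}. \tag{4}$$

*Proof:* Replacing $r_n^k$ by $\hat r_n^k$ in the objective of step (ii) changes it by a constant on the feasible set. The sum over $s$ of the right side of (2) is continuous in $\lambda_n^k$. It is at most the required sum when $\lambda_n^k$ is the minimum of $u^k$ on $[t,d_n]$, and at least that sum at the maximum. A level giving equality satisfies the optimality conditions of step (ii). This proves (2). Equation (3) follows because $U'$ and $\operatorname{clip}_n$ are nondecreasing and 1-Lipschitz.

By (3), $\tilde u^k(s)$ is a convex combination of $u^k(s)$ and the levels $\lambda_n^k$. Jensen's inequality gives
$$F^k(z)\ge\sum_{n,s}c_n^k(s)\big[(u^k(s)-z)^+-(\lambda_n^k-z)^+\big].$$
Add $\sum_{n,s}\mathbf 1\{\lambda_n^k>z\}\Delta_n^k(s)=0$ to the right side. Every term becomes nonnegative, and equals $c_n^k(s)|u^k(s)-z|$ when $z$ is strictly between $u^k(s)$ and $\lambda_n^k$. ∎

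Inequality (4) says that revisions flatten the plan in the sense of majorization [12]. The next result restricts where they can put the load. Its proof resembles comparison arguments for monotone difference schemes [13].

*Theorem 1:* In every run, if state $k$ belongs to slot $t$ and $s\ge t$, then
$$\sum_{n:\,d_n\ge s}\ \max_{\tau\in[t,s]}r_n^k(\tau)\ \le\ \min_{\tau\in[t,s]}u^k(\tau). \tag{5}$$

*Proof:* Fix $s$. Inequality (5) holds in state 0 because $D\ge0$. Passing from slot $t$ to slot $t+1$ only shrinks the interval. It remains to check an iteration $k$ of slot $t$.

Let $m$ be the right side of (5). Let $z_n^k=\max_{[t,s]}r_n^k$ if $d_n\ge s$, and $z_n^k=0$ otherwise. We claim that, for all $n$ and $\tau\in[t,s]$,
$$r_n^{k+1}(\tau)-r_n^k(\tau)\ \ge\ z_n^{k+1}-z_n^k-\eta_n^k\big(u^k(\tau)-m\big). \tag{6}$$
This is trivial for inactive EVs. If $n$ is active and $d_n<s$, then $\lambda_n^k\ge m$. So (6) follows from (3) and $r_n^{k+1}-r_n^k\ge\Delta_n^k$.

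Suppose that $n$ is active and $d_n\ge s$. Let $\hat z=\max_{[t,s]}\hat r_n^k$ and
$$\zeta=\operatorname{clip}_n\big(\hat z+\eta_n^k(U'(\lambda_n^k)-U'(m))\big)-\hat z.$$
By (2) and monotonicity, $z_n^{k+1}\le\hat z+\zeta$. The function $\operatorname{clip}_n(z+v)-z$ is nonincreasing in $z$ and 1-Lipschitz in $v$. Hence
$$\Delta_n^k(\tau)\ \ge\ \zeta-\eta_n^k(u^k(\tau)-m)\ \ge\ z_n^{k+1}-\hat z-\eta_n^k(u^k(\tau)-m).$$
On $[t,s]$, the difference $\hat r_n^k-r_n^k$ is the constant $\hat z-z_n^k$. Adding it proves (6).

Summing (6) over $n$ and using $\sum_n\eta_n^k\le1$ gives
$$u^{k+1}(\tau)\ge m+\sum_n(z_n^{k+1}-z_n^k)\ge\sum_nz_n^{k+1},$$
where the last step is (5) in state $k$. ∎

*Corollary 1:* If state $k$ belongs to slot $t$, then
$$u^k(s)\le D(s)+u^k(\tau)\qquad\text{for }t\le\tau\le s, \tag{7}$$
$$\sum_{\tau=t}^{s-1}\Big(u^k(\tau)-\min_{[t,s]}u^k\Big)\le\sum_{\tau=t}^{s-1}x(\tau)\qquad\text{for }s>t. \tag{8}$$

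*Proof:* The left side of (5) is at least $u^k(s)-D(s)$, which gives (7). By (5), the EVs with $d_n\ge s$ contribute at most $\min_{[t,s]}u^k$ to each slot of $[t,s-1]$. All other load planned in this interval is eventually served within it, which gives (8). ∎

## IV. PERFORMANCE GUARANTEES

### A. Explicit Bounds for All Runs

By (7), when slot $t$ is executed, no later slot is planned above $x(t)+D_{\max}$. This alone yields explicit bounds.

*Theorem 2:* Every run satisfies
$$\|x\|_\infty\le3H_T\|y\|_\infty$$
and, for $1<\alpha<\infty$, with norms taken over $\mathcal T$,
$$\|x\|_\alpha\ \le\ \alpha\,\|A+D_{\max}-D\|_\alpha\ \le\ 2^{1-1/\alpha}\alpha^2\|y\|_\alpha+\alpha\|D_{\max}-D\|_\alpha.$$

*Proof:* Fix a profile $f\ge0$. For integers $i\ge0$, let $S_t(i)=\sum_{s=t}^{t+i-1}f(s)$. Let $G_t$ be the least concave majorant of $S_t$, as in the level function construction [14]. It is nondecreasing and eventually constant, and $G_t(0)=0$. We have
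$$f(t)+G_{t+1}(i)\le G_t(i+1),\qquad G_t(i+1)-G_t(i)\le M^+f(t+i). \tag{9}$$
The first inequality holds because $G_t(\cdot+1)-f(t)$ is a concave majorant of $S_{t+1}$. For the second, let $i'>i$ be the first point where $G_t(i')=S_t(i')$. Then $G_t$ is affine on $[i,i']$, with slope at most $(S_t(i')-S_t(i))/(i'-i)$.

For profiles $u\ge0$, define
$$\Psi_t(u)=\int_0^\infty G_t\big(\#\{s\ge t:u(s)>z\}\big)\,dz.$$
By concavity of $G_t$, this is a nonnegative combination, over $i$, of the sums of the $i$ largest entries of $u$ on $[t,\infty)$. Such a sum is subadditive and equals $\min_{z\ge0}\big[iz+\sum_{s\ge t}(u(s)-z)^+\big]$. Hence (4) gives $\Psi_t(\tilde u^k)\le\Psi_t(u^k)$ for the iterations of slot $t$, and
$$\Psi_t(u^{k_t})\le\Psi_t(u^{k_{t-1}})+\sum_{n:\,t_n=t}\delta_nG_t(|W_n|). \tag{10}$$

Next let $u=u^{k_t}$ and $i=\#\{s>t:u(s)>z\}$. There are three ranges of $z$.

- For $z<x(t)$, the integrand of $\Psi_t(u)$ is $G_t(i+1)\ge f(t)+G_{t+1}(i)$.
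- For $x(t)\le z<x(t)+D_{\max}$, it is $G_t(i)\ge G_t(i+1)-G_t(1)\ge f(t)+G_{t+1}(i)-M^+f(t)$.
- For larger $z$, we have $i=0$ by (7).

Integrating,
$$f(t)x(t)+\Psi_{t+1}(u^{k_t})\le\Psi_t(u^{k_t})+D_{\max}\big(M^+f(t)-f(t)\big). \tag{11}$$
Sum (10) and (11) over $t$, and use $\Psi_1(D)\le D_{\max}\sum_tf(t)$. This gives
$$\langle x,f\rangle\le\sum_n\delta_nG_{t_n}(|W_n|)+D_{\max}\sum_{t\in\mathcal T}M^+f(t). \tag{12}$$

By (9), the right side is at most $\sum_{t\in\mathcal T}(A(t)-D(t)+D_{\max})M^+f(t)$. Duality, the maximal theorem and Lemma 1 give the $\ell_\alpha$ bounds.

For the peak, take $f=\mathbf 1_{\{\tau\}}$. EVs with $t_n>\tau$ contribute nothing to (12). Any other EV contributes $R_n/\max\{|W_n|,\tau-t_n+1\}$, and this denominator is at least $|s-\tau|+1$ for every $s\in W_n$. Therefore
$$x(\tau)\le\sum_{s}\frac{y(s)}{|s-\tau|+1}+D_{\max}H_T\le3H_T\|y\|_\infty.\qquad∎$$

### B. A Constant Ratio for Every Base Load

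The term $\|D_{\max}-D\|_\alpha$ can be arbitrarily larger than $\|y\|_\alpha$ when the base load has rare tall peaks. For synchronous runs it can be removed. We can also bound the highest load ever planned for each slot,
$$h(s):=\max_k u^k(s)\ \ge\ x(s).$$

*Theorem 3:* For each $1<\alpha<\infty$ there is a constant $C_\alpha$, depending only on $\alpha$, with the following property. Suppose that, for some $\kappa\ge1$,
$$(v-w)/\kappa\le U'(v)-U'(w)\le v-w\qquad\text{for all }v\ge w. \tag{13}$$
Then every synchronous run satisfies
$$\|x\|_\alpha\le\|h\|_\alpha\le C_\alpha\,\kappa\,\|y\|_\alpha.$$

The proof is given in the Appendix. For $U(v)=v^2/2$ we have $\kappa=1$. Thus RTODC with quadratic $U$ and any $K\ge1$ is constant-competitive for each cost $\sum_tx(t)^\alpha$.

The idea is as follows. Suppose that a slot is at some moment planned far above the load realized around it. By Theorem 1, a long stretch of the plan must then have risen within a few slots. With a common step size, such a rise is possible only if the plan receives new load or is flattened by a comparable amount. Over the whole horizon, both are limited by the arriving load.

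*Remark 2:* We have not optimized $C_\alpha$, and the proof gives a very large value. When the base load varies moderately, Theorem 2 is the better numerical bound.

## V. CASE STUDIES

The following instances are analyzed exactly.

**Common Deadline:** Let $D=0$. For $n=1,\dots,T$, let $W_n=[n,T]$ and $\bar r_n=R_n$. The future plan is always flat, so no EV revises its average-rate profile, and
$$x(t)=\sum_{n\le t}\frac{R_n}{T-n+1}$$
in every run. The load $y(t)=R_t$ is feasible. Taking $R_n=1$ gives the peak ratio $H_T$. With Theorem 2, the worst-case peak ratio of RTODC lies in $[H_T,3H_T]$ for every $K$, so Theorem 3 cannot hold for $\alpha=\infty$.

**Descent Without the Invariant:** Let $D=0$. One EV has window $\mathcal T$, and its rate sum and rate limit both equal $T$. In each slot, another EV arrives and needs one unit in that slot. The load $y\equiv2$ is feasible.

Suppose the first EV starts at its average rate and, in each slot $t<T$, moves everything it has planned for $t$ to $t+1$. This exchanges the total loads $t+1$ and $1$, so no revision increases any cost $\sum_sU(u(s))$. Yet $x(T)=T+1$, and the $\ell_\alpha$ ratio exceeds $T^{1-1/\alpha}/2$. Inequality (7) excludes this behavior from Algorithm 1.

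**Crowded Negotiation:** Fix $K$ and any instance. Add $J$ EVs with window $\mathcal T$ and $\bar r_n=\delta_n=J^{-2}$. Their total load is $1/J$ per slot, and they reduce the step size of RTODC below $1/J$. By (3), $x\to A$ as $J\to\infty$.

Hence the worst-case ratio of RTODC is at least that of average-rate charging, however large the fixed $K$ is. For large $\alpha$, the latter is known to exceed the ratio of exact replanning [3]–[5]. The guarantee for exact replanning therefore does not carry over to finite $K$.

**Slot-Dependent Rate Limits:** Let $D=0$, and let $m$ EVs plug in at slot 1 with $R_n=2$. Depart from our model by giving EV $n$ the limit 2 in slots $1$ and $n+1$, and the limit 0 elsewhere. In hindsight, $\|y\|_\alpha=2m^{1/\alpha}$ is achievable.

Add $J$ small EVs as above. As $J\to\infty$, the profile of EV $n$ tends to the feasible profile nearest to zero, which has rate 1 in both slots. So $x(1)\to m$, and the ratio is unbounded for every fixed $K$. The assumption of constant rate limits cannot simply be dropped.

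## VI. CONCLUSIONS

In the model of Section II, the real-time protocol of [1] need not finish its negotiations to have a worst-case guarantee. Every iterate satisfies an ordering invariant, and the worst-case peak ratio is $\Theta(\log T)$. With synchronous updates and a pricing function satisfying (13), the $\ell_\alpha$ ratio is bounded for each $1<\alpha<\infty$. We do not know the best constant, or whether Theorem 3 extends to skipped updates, outdated prices, or EVs that negotiate before they plug in.

## APPENDIX

We prove Theorem 3. Extend the run to all integer slots by adding slots with no load and one idle iteration each. Put $\eta^k=1$ when no EV is active. Corollary 1 remains valid. Fix
$$\Gamma=\lceil3072\cdot4^{\alpha-1}\rceil,\qquad\varepsilon=4/\Gamma,\qquad\rho=384\varepsilon\le\tfrac12\,4^{1-\alpha}.$$

For $z>0$, define
$$I^k(z)=\sum_{s:\,h(s)>z}a^k(s),\qquad\mu^k(z)=F^k(z)+I^k(z),\qquad Q(z)=\sum_{s:\,h(s)>z}A(s).$$
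In iteration $k$, revisions lower $\sum_s(u(s)-z)^+$ by $F^k(z)\ge0$, and arrivals raise it by at most $I^k(z)$. So it changes by at most $\mu^k(z)$ in absolute value. Also $\sum_s(D(s)-z)^++\sum_kI^k(z)\le Q(z)$. Telescoping gives
$$\sum_s(x(s)-z)^+\le Q(z),\qquad\sum_k\mu^k(z)\le2Q(z). \tag{14}$$

The next lemma charges large changes of the plan to $\mu$.

*Lemma 3:* Let $P=\{k',\dots,k''-1\}$ be a nonempty set of iterations, all in slots of a finite interval $Z$. Call the slots after $Z$ *far*. Suppose that $\Theta>0$ and that, in all states $k'\le k\le k''$,
$$u^k(s)\le D(s)+3\Theta\ \text{ for far }s,\qquad\sum_{s\in Z}\big(u^k(s)+A(s)\big)\le Y. \tag{15}$$
For $0<\theta\le\Theta$, let $\nu(\theta)$ count the far slots whose load is at most $\varepsilon\theta$ in one of these states and at least $\theta$ in another. Let
$$E_P(\theta)=\sum_{k\in P}\int_{\varepsilon\theta/8}^\infty\min\{1,\Theta/z\}\,\mu^k(z)\,dz.$$
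Then
$$\Theta^2\nu(\Theta)\le6784\,\kappa\sum_{j\ge0}\rho^jE_P(4^{-j}\Theta)+128\,\Theta Y. \tag{16}$$

*Proof:* Fix $\theta\le\Theta$. Write $E=E_P(\theta)$ and $b=\varepsilon\theta/4$. Define
$$\Phi(v)=\int_{\theta/2}^\theta(v-z)^+dz,\qquad\phi=\Phi'\in[0,\theta/2],$$
$$B(v,w)=\Phi(v)-\Phi(w)-\phi(w)(v-w).$$
Then $B(v,w)$ is the integral of $|v-z|$ over those $z\in[\theta/2,\theta]$ that lie between $v$ and $w$. For states $i,k$, put $\mathcal B(i,k)=\sum_sB(u^i(s),u^k(s))$. We find one state $k$ that is close in this sense to every state from $k'$ to $k''$.

*Step 1: A lower bound.* Suppose $\nu(\theta)>0$. Every counted slot has $D(s)\le\varepsilon\theta$. Let $i_-$ be a state in which the first counted slot has load at most $\varepsilon\theta$. Let $i_+$ be a state in which the last counted slot has load at least $\theta$. By (7), all counted slots satisfy
$$u^{i_-}(s)\le2\varepsilon\theta\le\theta/4,\qquad u^{i_+}(s)\ge(1-\varepsilon)\theta\ge7\theta/8.$$
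If $w\ge5\theta/8$, then $B(u^{i_-}(s),w)\ge\theta^2/32$. Otherwise $B(u^{i_+}(s),w)\ge\theta^2/32$. Thus, for every $k$,
$$\theta^2\nu(\theta)\le64\max_{k'\le i\le k''}\mathcal B(i,k). \tag{17}$$
This also holds when $\nu(\theta)=0$.

*Step 2: Choice of $k$.* For $j\in P$, let
$$q_n^j(s)=c_n^j(s)\int\min\{1,\Theta/z\}\,|u^j(s)-z|\,dz,$$
where the integral runs over those $z>b/2$ that lie between $u^j(s)$ and $\lambda_n^j$. By (4), $\sum_{j,n,s}q_n^j(s)\le E$. With $\sigma=\sum_{j\in P}\eta^j$, we can therefore fix $k\in P$ such that
$$\frac\sigma{\eta^k}\sum_{n,s}q_n^k(s)\le E. \tag{18}$$

*Step 3: Reduction to individual EVs.* Fix a state $i\in[k',k'']$. Let $\mathcal N$ be the set of EVs whose first iteration is at most $k$, and let $a_P=\sum_{j\in P}a^j\le A$. For every state $j\in[k',k'']$,
$$0\le\sum_{n\in\mathcal N}(\hat r_n^j-r_n^j)\le a_P. \tag{19}$$
Since $r_n^k=0$ for $n\notin\mathcal N$, it follows that
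$$u^i-u^k\ge\sum_{n\in\mathcal N}(\hat r_n^i-\hat r_n^k)-a_P.$$
The definition of $\mu$ gives $\sum_s[\Phi(u^i(s))-\Phi(u^k(s))]\le E$ and $\langle\phi(u^k),a_P\rangle\le E$. Each $\hat r_n^i-\hat r_n^k$ sums to zero. Hence
$$\mathcal B(i,k)\le2E+\sum_{n\in\mathcal N}\sum_sV_n(s), \tag{20}$$
where
$$V_n(s)=\big(\phi(\lambda_n^k)-\phi(u^k(s))\big)\big(\hat r_n^i(s)-\hat r_n^k(s)\big).$$

Slots before $Z$ or after $d_n$ contribute zero. Slots in $Z$ contribute at most $\theta Y$ in total, by (15) and (19). An EV in $\mathcal N$ that is inactive in iteration $k$ has finished charging and has $\phi(\lambda_n^k)=0$, so $V_n(s)\le0$ for far $s$.

*Step 4: An active EV and a far slot.* Fix such a pair $(n,s)$ with $s\le d_n$, and drop $n$ and $s$ from the notation. Let $g^j=|\lambda^j-u^j|$ if the EV is active in iteration $j$, and $g^j=0$ otherwise. Let
$$\omega=|\phi(\lambda^k)-\phi(u^k)|\le\min\{g^k,\theta/2\}.$$
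We may assume $\omega>0$. Then
$$\min\{u^k,\lambda^k\}<\Theta,\qquad\max\{u^k,\lambda^k\}>\theta/2. \tag{21}$$

Call $j\in P$ *exceptional* if $g^j\ge g^k$ and $\max\{u^j,\lambda^j\}\le b$. The other iterations are of two types.

(a) If $g^j<g^k$, then $\omega|\Delta^j|\le\eta^j\omega g^k$ by (3).

(b) Suppose $g^j\ge g^k$ and $\max\{u^j,\lambda^j\}>b$. By (15) and (21), $u^j\le u^k+3\Theta\le4\Theta+g^j$. So the upper half of the interval between $u^j$ and $\lambda^j$ lies in $(b/2,\,4\Theta+2g^j]$. Integrating over this half gives
$$q^j\ \ge\ c^j\,\frac{(g^j)^2}{8}\cdot\frac{\Theta}{4\Theta+2g^j}\ \ge\ \frac{|\Delta^j|\min\{g^j,\Theta\}}{48}\ \ge\ \frac{\omega|\Delta^j|}{48}.$$

Iteration $k$ itself is of type (b). Suppose first that the argument of the clip in (2) lies outside $[0,\bar r_n]$ in iteration $k$. Then $\hat r^{k+1}=\bar r_n$ if $\lambda^k>u^k$, and $\hat r^{k+1}=0$ if $\lambda^k<u^k$. In both cases $V\le\omega|\Delta^k|\le48q^k$.

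Otherwise (13) gives $\eta^kg^k\le\kappa|\Delta^k|$, so that $\eta^k\omega g^k\le48\kappa q^k$. By (a) and (b),
$$\sum_{j\text{ not exceptional}}\omega|\Delta^j|\ \le\ 48\kappa\frac\sigma{\eta^k}q^k+48\sum_{j\in P}q^j. \tag{22}$$
Thus the right side of (22) bounds $V$, unless an exceptional iteration occurs between states $i$ and $k$. By (18), these right sides sum over all pairs to at most $48(\kappa+1)E$.

*Step 5: Exceptional iterations.* Suppose an exceptional iteration $j$ occurs between states $i$ and $k$. Then $g^k\le g^j\le b$, so (21) gives $u^k(s)>\theta/2-b>\theta/4$. Also $u^j(s)\le b=\varepsilon\theta/4$. Hence $s$ is counted by $\nu(\theta/4)$, and $h(s)>\theta/4$.

Among the iterations between states $i$ and $k$, let $j_1$ and $j_2$ be the first and the last with $u^j(s)\le b$. They do not depend on $n$, and every exceptional iteration in this range lies in $[j_1,j_2]$. The net change of $\hat r_n(s)$ from state $j_1$ to state $j_2$ is at most $\hat r_n^{j_1}(s)+\hat r_n^{j_2}(s)$ in absolute value. If $j_2$ is exceptional, then $|\Delta_n^{j_2}(s)|\le c_n^{j_2}(s)b$. So $V_n(s)$ exceeds the right side of (22) by at most
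$$\tfrac\theta2\big(\hat r_n^{j_1}(s)+\hat r_n^{j_2}(s)+c_n^{j_2}(s)\,b\big).$$
By (19), the sum of these excesses over $n\in\mathcal N$ is at most $\frac\theta2(3b+2a_P(s))$. Their sum over all such slots is at most
$$\tfrac38\varepsilon\theta^2\nu(\theta/4)+\theta\sum_{j\in P}I^j(\theta/4)\ \le\ \tfrac38\varepsilon\theta^2\nu(\theta/4)+8E.$$
The last inequality integrates the nonincreasing functions $I^j$ over $[\theta/8,\theta/4]$.

*Step 6: Recursion.* Substituting these bounds in (20),
$$\mathcal B(i,k)\le106\kappa E+\theta Y+\tfrac38\varepsilon\theta^2\nu(\theta/4).$$
By (17), the function $X(\theta)=\theta^2\nu(\theta)$ satisfies
$$X(\theta)\le6784\,\kappa E_P(\theta)+64\,\theta Y+\rho X(\theta/4).$$
Iterate from $\theta=\Theta$, using $\rho\le1/2$ and $X(\theta)\le\theta^2T$, to obtain (16). ∎

Call a slot $s$ *high* if $h(s)>6\Gamma\,M(x+A)(s)$.

*Lemma 4:* For each high slot $s$ there are an integer power of two $\Theta>h(s)/4$, an interval of $L$ slots containing $s$, and a set $P$ of consecutive iterations in these slots, such that
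$$\Theta^2L\le8\kappa\sum_{j\ge0}\rho^jE_P(4^{-j}\Theta), \tag{23}$$
where $E_P$ is defined with this $\Theta$ as in Lemma 3.

*Proof:* Let $\xi=M(x+A)(s)$. Choose a state $k''$ with $u^{k''}(s)=h(s)$ and $k_{t_1-1}<k''\le k_{t_1}$ for a slot $t_1\le s$. (In this proof, $t_0$ and $t_1$ denote slots unrelated to plug-in times.) Let $\ell=s-t_1+1$.

The sum of $x$ over $[t_1-\ell,s]$ is at most $2\ell\xi$. So some slot $t_0\in[t_1-\ell,t_1-1]$ has $x(t_0)\le2\xi$. Set
$$L=s-t_0\le2\ell,\qquad Z=(t_0,t_0+2L],\qquad s^*=t_0+\Gamma L,\qquad k'=k_{t_0}.$$
The iterations $P=\{k',\dots,k''-1\}$ lie in the slots $(t_0,s]$. Also,
$$\sum_{\tau\in(t_0,s^*]}\big(x(\tau)+A(\tau)\big)\le\Gamma L\xi. \tag{24}$$

For each state $k\in[k',k'']$, choose a slot $t\in(t_0,t_1]$ to which it belongs, and put $m^k=\min_{[t,s^*]}u^k$. By (8) and (24),
$$\sum_{\tau=t}^{s^*-1}\big(u^k(\tau)-m^k\big)\le\sum_{\tau=t}^{s^*-1}x(\tau)\le\Gamma L\xi. \tag{25}$$
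In state $k''$, inequality (7) shows that all $\ell$ slots of $[t_1,s]$ have load at least $h(s)-\xi$. Hence (25) gives
$$m^{k''}\ge h(s)-(2\Gamma+1)\xi>h(s)/2.$$
Choose the power of two with $\Theta\le\max_km^k<2\Theta$. Then $\Theta>h(s)/4>\Gamma\xi$.

We verify (15). The interval $[t,t_0+2L]$ has more than $L$ slots. By (25), one of them has load at most $m^k+\Gamma\xi\le3\Theta$, and (7) gives the first condition. Slots before $t$ have $u^k=x$, so (24) and (25) give
$$\sum_{\tau\in Z}\big(u^k(\tau)+A(\tau)\big)\le2Lm^k+\Gamma L\xi\le5\Theta L=:Y.$$

Since $D\le x$, inequality (24) shows that at least $(\Gamma/2-2)L$ far slots $\tau\le s^*$ have $D(\tau)\le2\xi$. State $k'$ also belongs to slot $t_0$, so (7) gives, for each of them,
$$u^{k'}(\tau)\le D(\tau)+x(t_0)\le4\xi\le\varepsilon\Theta.$$
In the state that maximizes $m^k$, each has load at least $\Theta$. Thus $\nu(\Theta)\ge(\Gamma/2-2)L\ge1534L$. Substituting this and $128\Theta Y=640\Theta^2L$ in (16) gives (23). ∎

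*Proof of Theorem 3:* Let $\mathcal S_\Theta$ be the set of high slots to which Lemma 4 assigns the value $\Theta$. Their intervals cover $\mathcal S_\Theta$. In a minimal subcover, each slot lies in at most two intervals, so each iteration lies in at most two of the sets $P$. Sum (23) over this subcover, and use (14) and $\min\{1,\Theta/z\}\le\Theta/z$:
$$\Theta^\alpha|\mathcal S_\Theta|\le32\kappa\sum_{j\ge0}\rho^j\int_0^\infty\mathbf 1\{\Theta\le2\Gamma4^jz\}\,\Theta^{\alpha-1}\frac{Q(z)}z\,dz.$$

Below, $C$ denotes constants that depend only on $\alpha$. The sum of $\Theta^{\alpha-1}$ over the powers of two $\Theta\le2\Gamma4^jz$ is at most $C(4^jz)^{\alpha-1}$. Moreover, $\rho\,4^{\alpha-1}\le1/2$ and
$$\int_0^\infty z^{\alpha-2}Q(z)\,dz=\frac{\langle A,h^{\alpha-1}\rangle}{\alpha-1}.$$
Since $h<4\Theta$ on $\mathcal S_\Theta$, we obtain
$$\sum_{s\text{ high}}h(s)^\alpha\le C\kappa\,\langle A,h^{\alpha-1}\rangle.$$

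By (1), the other slots contribute at most $C(\|x\|_\alpha^\alpha+\|A\|_\alpha^\alpha)$ to $\|h\|_\alpha^\alpha$. By (14),
$$\|x\|_\alpha^\alpha=\alpha(\alpha-1)\int_0^\infty z^{\alpha-2}\sum_s(x(s)-z)^+dz\le\alpha\,\langle A,h^{\alpha-1}\rangle.$$
Combining these bounds with Hölder's inequality,
$$\|h\|_\alpha^\alpha\le C\|A\|_\alpha^\alpha+C\kappa\|A\|_\alpha\|h\|_\alpha^{\alpha-1}.$$
The norm $\|h\|_\alpha$ is finite, so $\|h\|_\alpha\le C\kappa\|A\|_\alpha$. Lemma 1 completes the proof. ∎
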